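\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\def\X{\bm{X}}
\def\B{\bm{B}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\tH{\mathcal{H}}
\def\tN{\mathcal{N}}
\def\Fsgn{\mathcal{F}_{\textup{sgn}}}

\title{Nonparametric Trace Regression via Sign Series:\\ An Elementary Proof of the Regression Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sign series method estimates a regression function of a matrix predictor by averaging low-rank classifiers over a grid of levels. Its main guarantee, due to Lee, Li, Zhang and Wang, was derived through excess risk bounds, bracketing entropy and a localized empirical process analysis. In this article, we give a short, self-contained proof for the same estimator. One symmetrization bounds an exponential moment of the error at each level, and convexity combines the levels. The only complexity estimate is a count of sign patterns, which we prove by elementary means. The argument also strengthens the theorem: the cube-root rate needs no smoothness, a smoothness index above one gives the square-root rate, and a finer grid incurs no variance penalty. The proof bypasses an intermediate theorem of the original analysis, which we show to be missing a logarithmic factor.
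\end{abstract}

\section{Introduction}

Trace regression relates a scalar response $Y$ to a matrix predictor $\X\in\mathbb{R}^{d_1\times d_2}$ through an inner product $\langle\X,\B\rangle$ with a low-rank coefficient $\B$ \citep{zhou,fan}. \citet{llzw} introduced a nonparametric version, in which each level set of $f(\X)=\E(Y|\X)$ is cut out by its own rank-$r$ trace function. Their estimator $\hat f$ averages $2H+1$ weighted classifiers fitted to $n$ observations.

Write $d=\max(d_1,d_2)$ and $t_n=rd/n$. The result that they designate as their main one, Theorem~3.4, concerns functions $f$ with smoothness index $\alpha$. It states that, for any $H\in\mathbb{N}_+$, with probability at least $1-e^{-rd}$,
\begin{equation}\label{eq:goal1}
\|\hat f-f\|_1\lesssim (t_n\log H)^{\alpha/(2+\alpha)}+\frac1H+t_nH\log H,
\end{equation}
and that, for $H\asymp t_n^{-1/2}$,
\begin{equation}\label{eq:goal2}
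\|\hat f-f\|_1\lesssim (t_n\log n)^{\min\left(\frac{\alpha}{2+\alpha},\frac12\right)}.
\end{equation}
In this article, we prove both statements from first principles.

\subsection{Limitations of the existing proof}

The original proof works with the excess classification risk. An identifiability theorem turns smoothness into a variance-to-mean inequality. The classifiers are split into shells according to their risk, and each shell is controlled by the chaining theorem of \citet{shen}. This requires the covering numbers of \citet{candes} and the solution of an entropy integral inequality. The identifiability theorem then converts risk back into sign error, and a union bound joins the levels.

This route also has a gap. For the 0-1 loss, Lemma~3 of \citet{llzw} needs brackets for the classifiers $\sgn\phi$, whereas their Lemma~6 supplies brackets for the real-valued functions $\phi$. A narrow bracket for $\phi$ need not give a narrow bracket for its sign. The resulting bound for a single level, their Theorem~3.3, is in fact false at $\alpha=\infty$; see Appendix~\ref{sec:additional}.

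\subsection{Our proposal and contributions}

Our proof rests on three simplifications.

First, we bound the probability of a wrong sign directly. We symmetrize with an offset proportional to this probability, and the offset cancels the variance for every distribution of the data. The identifiability theorem, the variance-to-mean inequality, the shells and the chaining are then unnecessary.

Second, we keep the bound in the form of an exponential moment. Such bounds can be averaged, so no union bound over the levels is needed.

Third, we do no calculation with the smoothness index. Any value $f(\X)$ is close to only a small fraction of the levels, so smoothness with $\alpha=1$ holds automatically on average. This settles every $\alpha\le1$. Global smoothness with $\alpha>1$ forces $f(\X)$ to take finitely many values, which leaves only one other case.

\subsection{Related work}

Three lines of research bear on our proof. The first is the reduction of regression to classification. \citet{langford} and \citet{wang} estimate conditional probabilities from a series of weighted classifiers, and \citet{polonik} builds density estimates from estimated level sets. \citet{leewang} treat tensor completion with an analysis organized like that of \citet{llzw}. We retain from \citet{llzw} the decomposition into sign errors and grid bias, and the summation of inverse squared distances to the mass points. We are not aware of a later proof of their theorem.

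The second line is fast rates under margin conditions \citep{tsybakov,bbl,massart}. The bounds of \citet{massart} for VC classes are a natural way to repair the original proof, but they rest on Talagrand's inequality and localization, and they keep both conversions between risk and sign error. Our device is the ghost sample of \citet{vc}, in the offset form of \citet{liang}. The closest statements are Lemmas~4 and~5 of \citet{zh}, who use them for classification under bounded noise. Symmetrization of the Laplace transform appears in \citet{kanade}. We claim no novelty for these techniques, or for splitting the domain near the level as in \citet{tsybakov}. The saving comes from the choice of offset and from its combination with the average over levels.

The third line is the counting of sign patterns. Lemma~\ref{lem:poly} is the quadratic case of a theorem of \citet{warren}, with a slightly larger constant. Its use for low-rank matrices follows \citet{afr} and \citet{srebro}. We include a proof so that no part of the argument is delegated. It uses one penalized minimization to combine Warren's generic perturbation with the deformation by even powers familiar from \citet{bpr}.

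\subsection{Notation and organization}

Let $P$ be the law of $\X$ on $\mathcal{X}\subset\mathbb{R}^{d_1\times d_2}$, and let $\|\cdot\|_1$ be the norm of $L_1(P)$. We set $\sgn z=1$ for $z>0$ and $\sgn z=-1$ otherwise, $z_+=\max(z,0)$, and $[m]=\{1,\ldots,m\}$. The symbol $\lesssim$ hides an absolute constant. In \eqref{eq:goal1} and \eqref{eq:goal2}, as in the original theorem, the constant may also depend on the number of mass points and on the constants in the choice of $H$.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:main} states the bounds, Section~\ref{sec:app} gives two applications, and Section~\ref{sec:disc} discusses scope. Appendix~\ref{sec:additional} concerns a single level and is not used elsewhere. Appendices~\ref{sec:proofs} and~\ref{sec:aux} contain the entire proof of \eqref{eq:goal1} and \eqref{eq:goal2}.

\section{Nonparametric trace regression model}\label{sec:model}

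The setting is that of \citet{llzw}. We observe i.i.d.\ copies $(\X_i,Y_i)_{i\in[n]}$ of $(\X,Y)$, where $n\ge2$ and $Y\in[-1,1]$. The target is $f(\X)=\E(Y|\X)$. Let
\[
\Phi(r)=\{\X\mapsto\langle\X,\B\rangle+b\colon \rank(\B)\le r,\ b\in\mathbb{R}\}.
\]

\begin{defn}[Sign representable function]
A function $f\colon\mathcal{X}\to[-1,1]$ belongs to $\Fsgn(r)$ if, for each $\pi\in[-1,1]$, some $\phi\in\Phi(r)$ satisfies $\sgn\phi=\sgn(f-\pi)$ on $\mathcal{X}$.
\end{defn}

Let $\tH=\{j/H\colon j=-H,\ldots,H\}$. For each level $\pi$, let $\hat\phi_\pi$ be any measurably chosen minimizer over $\Phi(r)$ of
\[
L_\pi(\phi)=\frac1{2n}\sum_{i=1}^n|Y_i-\pi|\,\big|\sgn(Y_i-\pi)-\sgn\phi(\X_i)\big|.
\]
The estimator, and the error set at level $\pi$, are
\[
\hat f=\frac1{2H+1}\sum_{\pi\in\tH}\sgn\hat\phi_\pi,
\qquad
\hat A_\pi=\{\sgn\hat\phi_\pi\ne\sgn(f-\pi)\}\subset\mathcal{X}.
\]

Let $G$ be the distribution function of $f(\X)$ and $\tN$ its set of mass points. The original theorem assumes that $|\tN|$ is bounded by a constant. Write $\rho(\pi)$ for the distance from $\pi$ to $\tN$, with $\rho(\pi)=2$ if $\tN$ is empty.

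\begin{defn}[$\alpha$-smoothness]
The function $f$ is $\alpha$-globally smooth if there is a constant $C$ such that, for all but finitely many $\pi\in[-1,1]$,
\begin{equation}\label{eq:smooth}
G(\pi+u)-G(\pi-u)\le Cu^\alpha\quad\text{whenever }0<u<\rho(\pi).
\end{equation}
For $\alpha=\infty$, the left side is required to vanish, and $\alpha/(2+\alpha)$ is read as $1$.
\end{defn}

The original definition also takes $P$ to be continuous, which we do not need. The following observation is our only use of \eqref{eq:smooth} in proving the main theorem.

\begin{prop}[Smoothness above one]\label{prop:finite}
If $f$ is $\alpha$-globally smooth with $\alpha>1$, then $f(\X)\in\tN$ almost surely.
\end{prop}

\section{From classification to regression: a direct approach}\label{sec:main}

Throughout this section, $f\in\Fsgn(r)$ and $P$ is arbitrary.

\subsection{Sign errors of weighted classification}

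Let $S$ be the largest number of sign vectors that the classifiers $\sgn\phi$, $\phi\in\Phi(r)$, induce on $2n$ points of $\mathcal{X}$. The rank constraint enters only through this number.

\begin{lem}[Number of sign patterns]\label{lem:count}
If $t_n\le2/3$, then $S\le(19/t_n)^{3rd}$.
\end{lem}

\begin{lem}[Exponential moment of the sign error]\label{lem:moment}
For every $\pi\in[-1,1]$ and $u\in(0,2]$,
\[
\E\exp\left\{\frac{nu^2}{50}\Big[P(\hat A_\pi)-2P(|f-\pi|<u)\Big]\right\}\le S.
\]
\end{lem}

Thus the sign error is at most twice the mass of a band around the level, plus a term of order $\log S/(nu^2)$. We are free to choose the width $u$ separately at each level.

\subsection{Regression risk bound}

Two choices of the widths give the two parts of the next result.

\begin{thm}[Sign aggregation]\label{thm:agg}
Fix $H\in\mathbb{N}_+$ and $\delta\in(0,1)$, and put $\tau=50n^{-1}\log(S/\delta)$.
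\begin{enumerate}
\item[(a)] With probability at least $1-\delta$,
\[
\|\hat f-f\|_1\le\frac3H+6\tau^{1/3}.
\]
\item[(b)] If $f(\X)\in\tN$ almost surely, then with probability at least $1-\delta$,
\[
\|\hat f-f\|_1\le|\tN|\left(\frac4H+12\tau^{1/2}\right).
\]
\end{enumerate}
\end{thm}

Inserting Lemma~\ref{lem:count} and Proposition~\ref{prop:finite} yields the main theorem.

\begin{thm}[Regression function estimation]\label{thm:reg}
Suppose $f\in\Fsgn(r)$ is $\alpha$-globally smooth, with $\alpha\in[0,\infty]$. Set $(\gamma,K)=(1/3,1)$ if $\alpha\le1$, and $(\gamma,K)=(1/2,|\tN|)$ if $\alpha>1$. For every $H\in\mathbb{N}_+$, with probability at least $1-e^{-rd}$,
\begin{equation}\label{eq:strong}
\|\hat f-f\|_1\lesssim K\bigg[\underbrace{\big(t_n\log\min(H,n)\big)^\gamma}_{\textup{estimation error}}+\underbrace{\frac1H}_{\textup{grid bias}}\bigg].
\end{equation}
In particular, \eqref{eq:goal1} holds, and \eqref{eq:goal2} holds whenever $H\gtrsim t_n^{-1/2}$.
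\end{thm}

Three differences from Theorem~3.4 of \citet{llzw} deserve mention. First, the exponent $\gamma$ is strictly larger than that in \eqref{eq:goal2} for $0\le\alpha<1$ and for $1<\alpha<2$. Second, the term $t_nH\log H$ is absent, so $H$ may be arbitrarily large. Third, the constant does not depend on $C$, on $\alpha$, or on the number of exceptional levels in \eqref{eq:smooth}.

\section{Two applications}\label{sec:app}

The proofs of Lemma~\ref{lem:moment} and Theorem~\ref{thm:agg} apply unchanged to any search family that represents every $\sgn(f-\pi)$. Only $S$ has to be recomputed.

\subsection{Low-rank sparse matrix predictor regression}

Suppose that $\B$ is restricted, in both the model and the estimator, to have at most $s_1$ nonzero rows and $s_2$ nonzero columns. Let $k=r(s_1+s_2)$ and $d\ge2$. There are at most $d^{s_1+s_2}$ choices of $s_1$ rows and $s_2$ columns. Each contributes at most $(20en)^{k+1}$ sign vectors, by the proof of Lemma~\ref{lem:count} with $p=k+1$, or trivially if $2n<k+1$. Taking $\delta=d^{-k}$ gives $\tau\lesssim k\log(nd)/n$. Hence, for $\alpha$-globally smooth $f$ and $H\gtrsim\{n/(k\log d)\}^{1/2}$, with probability at least $1-d^{-k}$,
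\[
\|\hat f-f\|_1\lesssim K\left(\frac{k(\log d+\log n)}{n}\right)^\gamma .
\]
This implies Theorem~4.1 of \citet{llzw}, which has the product of the two logarithms.

\subsection{High-rank matrix completion}

Let $P$ be any distribution on the $d\times d$ basis matrices, so that $f$ is a signal matrix and $\|\hat f-f\|_1$ is the mean absolute error. Assume that $f\in\Fsgn(r)$ and that each draw of an entry comes with its own independent response in $[-1,1]$. For $H\gtrsim t_n^{-1/2}$, Theorem~\ref{thm:agg} gives the rate $(t_n\log n)^{1/3}$ with no condition on the distribution of the entries. For a block model with a bounded number of blocks, it gives $(t_n\log n)^{1/2}$.

\section{Discussion}\label{sec:disc}

We have derived the regression guarantee for the sign series estimator from one exponential moment and one count. Like the original theorem, our result concerns bounded responses and global minimizers of the weighted 0-1 loss. We have not treated the large-margin surrogates or the ADMM iterates of \citet{llzw}. Nor do we claim that the logarithm in \eqref{eq:strong} is necessary.

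\appendix

\section{Additional theoretical results}\label{sec:additional}

Lemma~\ref{lem:moment} also bounds the error at a single level. Let $\pi\notin\tN$ satisfy \eqref{eq:smooth}, and take $u=\min\{\tau^{1/(2+\alpha)},\rho(\pi)/2\}$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:single}
\|\sgn\hat\phi_\pi-\sgn(f-\pi)\|_1=2P(\hat A_\pi)\le(4C+2)\tau^{\alpha/(2+\alpha)}+\frac{8\tau}{\rho^2(\pi)}.
\end{equation}
For $\delta=e^{-rd}$ and $t_n\le2/3$, Lemma~\ref{lem:count} gives $\tau\le150t_n\log(27/t_n)$.

Theorem~3.3 of \citet{llzw} asserts \eqref{eq:single}, up to constants, with $t_n$ in place of $\tau$. We neither use nor prove that version. For finite $\alpha$, \citet{hwx} remove the analogous logarithm in binary classification by means of a different estimator. For $\alpha=\infty$, the asserted rate $1/n$ is false. This is to be expected from the minimax lower bound for half-spaces in \citet[display (9)]{massart}. The next example shows the failure for one fixed distribution and a whole interval of levels.

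\begin{prop}[A necessary logarithm at a single level]
Let $d_1=2$ and $d_2=r=1$. Let $\X$ be uniform on the unit disc, and let $Y$ be uniform on $\{-1,1\}$ and independent of $\X$. Then $f\equiv0$ belongs to $\Fsgn(1)$ and is $\infty$-globally smooth. With probability tending to one, $P(\hat A_\pi)\gtrsim n^{-1}\log n$ for all $\pi\in(0,1)$ and all choices of the minimizer.
\end{prop}

\begin{proof}
Only the last assertion needs proof. Call the intersection of the disc with an open half-plane a cap. For $\pi\in(0,1)$, the set $\hat A_\pi=\{\hat\phi_\pi>0\}$ maximizes $\sum_{\X_i\in A}(Y_i-\pi)$ over all caps $A$; see \eqref{eq:excess}. As $\ell\to0$, a cap of probability $\ell$ has a boundary arc of length $(\kappa+o(1))\ell^{1/3}$, for a constant $\kappa>0$. Put $k=\lfloor(\log_2n)/7\rfloor$.

Choose $M\asymp n^{1/6}$ disjoint caps of probability $n^{-1/2}$. By Chebyshev's inequality, they all contain at least $k$ sample points with probability $1-O(Mn^{-1/2})$. Translating the chords, we can almost surely shrink each to contain exactly $k$ points. Given the predictors, one of these caps has all its responses equal to $1$ with probability $1-(1-2^{-k})^M\to1$. On this event the maximum is at least $k(1-\pi)$, so $\hat A_\pi$ contains at least $k$ sample points.

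Now let $\ell=k/(2^9en)$, and take $n$ equally spaced caps of probability $2\ell$. Since $n\ell^{1/3}\to\infty$, for large $n$ every cap of probability at most $\ell$ lies inside one of them. The probability that one of them contains at least $k$ sample points is at most
\[
n\binom nk(2\ell)^k\le n(2en\ell/k)^k=n2^{-8k}\to0.
\]
Hence $P(\hat A_\pi)>\ell$ for all $\pi\in(0,1)$, with probability tending to one.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Proposition~\ref{prop:finite} and Lemma~\ref{lem:count}}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Since $G$ is monotone and $\alpha>1$, condition \eqref{eq:smooth} gives $G'(\pi)=0$ outside a finite set. So $G$ is constant on each of the complementary intervals. The law of $f(\X)$ is therefore carried by a finite set, and hence by its mass points.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
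Write $\B=\bm U\bm V^T$, where $\bm U$ and $\bm V$ have $r$ columns. At each of the $2n$ points, $\langle\X,\bm U\bm V^T\rangle+b$ is a polynomial of degree at most two in $r(d_1+d_2)+1\le3rd$ variables. Lowering $b$ slightly makes all $2n$ values nonzero without changing their signs, because $\sgn0=-1$. Add unused variables, and apply Lemma~\ref{lem:poly} with $p=3rd$ and $m=2n\ge p$. The claim follows since $20e/3<19$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moment}}

\begin{proof}
Write $g=\sgn(f-\pi)$, $A_\phi=\{\sgn\phi\ne g\}$ and $W=(Y-\pi)g(\X)$. Then $|W|\le2$ and $\E(W|\X)=|f(\X)-\pi|$. The identity $|y|\,|\sgn y-s|=|y|-ys$, valid for $s=\pm1$, gives
\begin{equation}\label{eq:excess}
L_\pi(\phi)-L_\pi(g)=\frac1n\sum_{i=1}^nW_i\one(\X_i\in A_\phi).
\end{equation}
Since $g$ is the sign of a member of $\Phi(r)$, this is nonpositive at $\phi=\hat\phi_\pi$.

Let $(\X_i',Y_i')_{i\in[n]}$ be an independent copy of the sample. For a set $A$, put $a_i=\one(\X_i\in A)$, $a_i'=\one(\X_i'\in A)$ and $D_i=(W_i'-\frac u4)a_i'-(W_i-\frac u4)a_i$. Define
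\[
T(A)=\sum_{i=1}^n\Big[\Big(W_i'-\frac u2\Big)a_i'-W_ia_i\Big]=\sum_{i=1}^n\Big[D_i-\frac u4(a_i+a_i')\Big].
\]
Exchanging the $i$-th observation with its copy reverses the sign of $D_i$ and preserves $a_i+a_i'$. Also $D_i^2\le\frac{25}2(a_i+a_i')$, because $|W-\frac u4|\le\frac52$.

Set $\lambda=u/25$, and hold the $2n$ observations fixed. The average of $e^{\lambda T(A)}$ over the $2^n$ possible exchanges is
\[
\prod_{i=1}^n\cosh(\lambda D_i)\,e^{-\lambda u(a_i+a_i')/4}\le1,
\]
by the inequality $\cosh z\le e^{z^2/2}$. The sets $A_\phi$ intersect the $2n$ points in at most $S$ ways, so the average of $\max_\phi e^{\lambda T(A_\phi)}$ is at most $S$. The exchanges preserve the joint law of the two samples. Therefore
\begin{equation}\label{eq:mgf}
\E e^{\lambda T(\hat A_\pi)}\le S.
\end{equation}

Now condition on the original sample $\mathcal{D}$. The nonpositivity of \eqref{eq:excess}, followed by the pointwise bound $|f-\pi|\ge u-u\one(|f-\pi|<u)$, gives
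\[
\E\big[T(\hat A_\pi)\,\big|\,\mathcal{D}\big]\ge n\int_{\hat A_\pi}\Big(|f-\pi|-\frac u2\Big)dP\ge\frac{nu}2\Big[P(\hat A_\pi)-2P(|f-\pi|<u)\Big].
\]
The lemma follows from \eqref{eq:mgf} and the conditional Jensen inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agg}}

\begin{proof}
We may assume $\tau\le1$, since $|\hat f-f|\le2$. Fix deterministic widths $u_\pi\in(0,2]$ for $\pi\in\tH$. Put $\Delta_\pi=P(\hat A_\pi)-2P(|f-\pi|<u_\pi)$ and $w=\sum_\pi u_\pi^{-2}$. By convexity and Lemma~\ref{lem:moment},
\[
\E\exp\Big(\frac n{50w}\sum_\pi\Delta_\pi\Big)\le\sum_\pi\frac{u_\pi^{-2}}w\,\E\exp\Big(\frac{nu_\pi^2}{50}\Delta_\pi\Big)\le S.
\]
By Markov's inequality, $\sum_\pi\Delta_\pi\le w\tau$ with probability at least $1-\delta$.

For $z\in[-1,1]$, the average of $\sgn(z-\pi)$ over $\tH$ equals $(2\lceil Hz\rceil-1)/(2H+1)$, which is within $1/H$ of $z$. Each wrong sign moves the average by $2/(2H+1)$. On the above event, it follows that
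\begin{equation}\label{eq:master}
\|\hat f-f\|_1\le\frac1H+\frac2{2H+1}\sum_{\pi\in\tH}\Big[2P(|f-\pi|<u_\pi)+\frac\tau{u_\pi^2}\Big].
\end{equation}
Both parts now follow from the fact that an interval of length $\ell$ contains at most $1+H\ell$ levels.

(a) Take $u_\pi=u=\tau^{1/3}$. Then $\sum_\pi P(|f-\pi|<u)\le1+2Hu$ and $\tau/u^2=u$. So \eqref{eq:master} is at most $3/H+6u$.

(b) Take $u_\pi=\max\{\rho(\pi),\sqrt\tau\}$. The bracket in \eqref{eq:master} equals $\tau/\rho^2(\pi)$ if $\rho(\pi)\ge\sqrt\tau$, and is at most $3$ otherwise. It is thus at most $3\sum_{a\in\tN}h(\pi-a)$, where $h(z)=\min(1,\tau/z^2)$. For $0<s<1$, the set $\{h>s\}$ is an interval of length $2\sqrt{\tau/s}$. Hence
\[
\sum_{\pi\in\tH}h(\pi-a)\le\int_0^1\big(1+2H\sqrt{\tau/s}\big)\,ds=1+4H\sqrt\tau.
\]
So \eqref{eq:master} is at most $1/H+|\tN|(3/H+12\sqrt\tau)$, which proves the claim because $|\tN|\ge1$.
\end{proof}

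\subsection{Proof of Theorem~\ref{thm:reg}}

\begin{proof}
Since $\|\hat f-f\|_1\le2$, each assertion is trivial when its right side exceeds a positive absolute constant. In particular, we may assume $t_n\le2/3$. Take $\delta=e^{-rd}$. Theorem~\ref{thm:agg}, Proposition~\ref{prop:finite} and Lemma~\ref{lem:count} give, with probability at least $1-\delta$,
\[
\|\hat f-f\|_1\lesssim K(\tau^\gamma+1/H),\qquad\text{where }\tau\le150\,t_n\log(27/t_n).
\]
As $1/t_n\le n$, we have $\tau\lesssim t_n\log n$. As $\log z\le z$, we also have
\[
t_n\log\frac{27}{t_n}=3t_n\log H+t_n\log\frac{27}{t_nH^3}\le3t_n\log H+\frac{27}{H^3}.
\]
These two bounds on $\tau$, together with $H^{-3\gamma}\le1/H$, prove \eqref{eq:strong}.

Finally, let $\beta=\min\{\alpha/(2+\alpha),1/2\}$, so that $\beta\le\gamma$. For \eqref{eq:goal1}, we may assume $x=t_n\log H\le1$. Then
\[
x^\gamma\le x^\beta\le x^{\alpha/(2+\alpha)}+\sqrt x\le x^{\alpha/(2+\alpha)}+\frac1H+Hx.
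\]
For \eqref{eq:goal2}, we may assume $t_n\log n\le1$. Then $(t_n\log n)^\gamma\le(t_n\log n)^\beta$, and $1/H\lesssim t_n^{1/2}\lesssim(t_n\log n)^\beta$.
\end{proof}

\section{Auxiliary lemma}\label{sec:aux}

\begin{lem}[Sign patterns of quadratic polynomials]\label{lem:poly}
Let $q_1,\ldots,q_m$ be real polynomials of degree at most two on $\mathbb{R}^p$, with $m\ge p\ge1$. Let $\Sigma$ be the set of $s\in\{-1,1\}^m$ for which some $\theta_s\in\mathbb{R}^p$ satisfies $s_iq_i(\theta_s)>0$ for all $i$. Then $|\Sigma|\le(10em/p)^p$.
\end{lem}

\begin{proof}
We realize each pattern at a critical point that involves at most $p$ of the polynomials, and then count these points.

Fix the points $\theta_s$, and take $R>0$ such that they all lie in $Q=\{\theta\colon\sum_j\theta_j^6\le R\}$. For each $J\subset[m]$ of size $p+1$, the set $\{(|q_i(\theta)|)_{i\in J}\colon\theta\in Q\}$ is a Lipschitz image of $Q$ in $\mathbb{R}^{p+1}$, so it is compact and has measure zero. Choose margins $0<c_i<\min_{s}|q_i(\theta_s)|$ such that $(c_i)_{i\in J}$ avoids this set for every $J$. By compactness, there is $0<\eta<\min_ic_i$ such that
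\begin{equation}\label{eq:generic}
\text{each }\theta\in Q\text{ satisfies }\big||q_i(\theta)|-c_i\big|\le\eta\text{ for at most }p\text{ indices }i.
\end{equation}

For $s\in\Sigma$, let $z=z(s)$ minimize over $\mathbb{R}^p$ the coercive, continuously differentiable function
\[
F_s(\theta)=\sum_{i=1}^m\big(c_i-s_iq_i(\theta)\big)_+^2+\frac{\eta^2}R\sum_{j=1}^p\theta_j^6.
\]
Since $F_s(z)\le F_s(\theta_s)\le\eta^2$, we have $z\in Q$ and $s_iq_i(z)\ge c_i-\eta>0$ for all $i$. Thus $z$ determines $s$. By \eqref{eq:generic}, the set $I=\{i\colon s_iq_i(z)<c_i\}$ has at most $p$ elements. The condition $\nabla F_s(z)=0$ reads
\begin{equation}\label{eq:critical}
z_j^5=\frac R{3\eta^2}\sum_{i\in I}\big(s_ic_i-q_i(z)\big)\,\partial_jq_i(z),\qquad j\in[p].
\end{equation}
This system depends only on $I$ and $(s_i)_{i\in I}$, for which there are at most $\sum_{k\le p}2^k\binom mk\le(2em/p)^p$ choices.

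It remains to show that each system has at most $5^p$ solutions. The right side of \eqref{eq:critical} has degree at most three, so substituting it for $z_j^5$ lowers the total degree of a monomial. On the solution set, every polynomial therefore agrees with a linear combination of the $5^p$ monomials whose exponents are all at most four. Every function on a finite set is the restriction of a polynomial, so these monomials span all functions on any finite set of solutions. Such a set has at most $5^p$ points. Hence $|\Sigma|\le5^p(2em/p)^p$.
\end{proof}

\end{document}
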